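\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Open problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\bG}{\boldsymbol G}
\newcommand{\bg}{\mathbf g}
\newcommand{\bn}{\mathbf n}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bsig}{\boldsymbol\sigma}
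\newcommand{\btau}{\boldsymbol\tau}
\newcommand{\Ball}{\mathsf B}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{A short proof that stable algorithms rarely find\\ isolated solutions of the asymmetric binary perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the asymmetric binary perceptron with $N$ variables and Gaussian disorder. Gong, Huang, Li and Sellke proved that an algorithm which is stable under Gaussian noise of level $\eta_N\gg(\log N)/N$ locates a solution isolated up to linear Hamming distance with probability at most $0.84233+o_N(1)$. We give a short proof of their theorem. It yields the bound $o_N(1)$, which they posed as an open problem, and needs only $\eta_N\gg1/N$. In particular it covers polynomial algorithms of degree $o(N)$ with second moment $O(N)$.

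The proof has two ingredients. Stability under Gaussian noise implies stability under replacing a few entire constraints. And many fresh constraints seldom leave exactly one solution in a small ball, by a single application of the Cauchy--Schwarz inequality. No margin estimate or correlation inequality is used.
\end{abstract}

\section{Introduction}

The binary perceptron asks for a point of $\Sigma_N:=\{-1,+1\}^N$ that satisfies $M$ random linear constraints. Almost all of its solutions are far from every other solution, and these isolated solutions are believed to be hard to find. Gong, Huang, Li and Sellke \cite{GHLS26} proved a form of this belief for stable algorithms. This paper gives a simpler proof of their theorem, with a stronger conclusion.

\subsection{Perceptron models}

The disorder $\bG=(\bg^1,\dots,\bg^M)$ consists of $M$ independent standard Gaussian vectors in $\R^N$, which we call \emph{rows}. We always assume $M/N\to\alpha\in(0,\infty)$. Fix a Borel set $\cU\subseteq\R$. A point $\bsig\in\Sigma_N$ \emph{satisfies} a row $\bg$ if $\la\bg,\bsig\ra/\sqrt N\in\cU$, and \emph{violates} it otherwise. The solution set $\cS(\bG)$ consists of the points that satisfy all $M$ rows. Our main concern is the \emph{asymmetric binary perceptron} (ABP), where $\cU=[\kappa,\infty)$ with $\kappa\in\R$. The choice $\cU=[-\kappa,\kappa]$ with $\kappa>0$ gives the \emph{symmetric binary perceptron} (SBP) of \cite{APZ19}.

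\paragraph{Strong freezing.}
It was predicted in \cite{KM89,HK14} that a typical solution has no other solution within Hamming distance $cN$, at any density where solutions exist. This was proved for the SBP in \cite{PX21,ALS21}, and recently for the ABP and more general models by Gong and Li \cite{GL26}.

\paragraph{Algorithms.}
When $\alpha$ is small, solutions can nevertheless be found in polynomial time \cite{KR98,ALS22,LSZ25}. The explanation proposed in \cite{BIL15} is that algorithms end up in rare dense regions of $\cS(\bG)$. Whether they can also reach isolated solutions was asked by El Alaoui and Gamarnik \cite{EG25}.

\subsection{Main results: vanishing probability of locating isolated solutions}

We use the definitions of \cite{GHLS26}. An algorithm is a measurable map $\cA_N(\bG,\omega)\in[-1,1]^N$, where the seed $\omega$ is independent of all other randomness. Different runs share the same seed, and we usually omit it. Let $\bG'$ be an independent copy of $\bG$. For $\eta_N\in(0,1)$, set
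\[
\wt\bG:=\sqrt{1-\eta_N}\,\bG+\sqrt{\eta_N}\,\bG'.
\]

\begin{definition}[Stability]
$\cA_N$ is \emph{$(\rho_N,t_N)$-stable at noise level $\eta_N$} if
\[
\bbP\big[\|\cA_N(\bG)-\cA_N(\wt\bG)\|_2>\rho_N\big]\le t_N.
\]
\end{definition}

\begin{definition}[Locating an isolated solution]
Let $k\in[1,N]$. A solution is \emph{$k$-isolated} if every other solution is at Hamming distance greater than $k$ from it. The algorithm \emph{locates a $k$-isolated solution} if $\|\cA_N(\bG)-\bsig\|_2\le\sqrt k/3$ for some $k$-isolated $\bsig\in\cS(\bG)$.
\end{definition}

\subsubsection{Stable algorithms}

\begin{theorem}\label{thm:main}
Consider the ABP, and fix $\kappa\in\R$, $\alpha>0$ and $\iota\in(0,1)$. Suppose $N\eta_N\to\infty$. If $\cA_N$ is $(\rho_N,t_N)$-stable at noise level $\eta_N$ with $\rho_N=o(\sqrt N)$ and $t_N=o_N(1)$, then
\[
\bbP\big[\cA_N\text{ locates an $\iota N$-isolated solution}\big]=o_N(1).
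\]
\end{theorem}

\begin{remark}[Comparison with \cite{GHLS26}]
The main theorem of that paper, Theorem~1.1, assumes $(\log N)/N\ll\eta_N\ll1$ and bounds the same probability by $\frac{3\sqrt{17}-9}{4}+o_N(1)$. It is therefore contained in Theorem~\ref{thm:main}. The bound $o_N(1)$ also answers their Open Problem~1, and shows that their Theorem~1.4 does not need its hypothesis of high success probability.
\end{remark}

\subsubsection{Low-degree consequence}

\begin{corollary}\label{cor:ld}
Consider the ABP, and fix $\kappa\in\R$, $\alpha,C>0$ and $\iota\in(0,1)$. For each seed, let $\cA_N^\circ(\bG,\omega)\in\R^N$ be a polynomial in $\bG$ of degree at most $D_N=o(N)$, and suppose $\E\|\cA_N^\circ(\bG,\omega)\|_2^2\le CN$. Let $\cA_N$ be obtained by projecting each coordinate of $\cA_N^\circ$ to $[-1,1]$. Then $\cA_N$ locates an $\iota N$-isolated solution with probability $o_N(1)$.
\end{corollary}

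\subsubsection{Other scales and general perceptrons}

\begin{theorem}\label{thm:general}
Fix $\alpha>0$ and a Borel set $\cU$ that contains an interval of positive length and whose complement has positive Lebesgue measure. Let $1\le k_N\le N$ and $N\eta_N\to\infty$. Suppose $\cA_N$ is $(\rho_N,t_N)$-stable at noise level $\eta_N$ with $\rho_N=o(\sqrt{k_N})$ and $t_N=o_N(1)$. Then the probability that $\cA_N$ locates a $k_N$-isolated solution is
\begin{itemize}
\item[(a)] $o_N(1)$ if $\cU=[\kappa,\infty)$;
\item[(b)] at most $C_{\cU}\,k_N/N+o_N(1)$ in general, where $C_{\cU}$ depends only on $\cU$.
\end{itemize}
\end{theorem}

This strengthens Theorems~1.9 and~1.10 of \cite{GHLS26}. The latter treats finite unions of intervals for $k_N\le\sqrt N/(\log N)^2$. Part~(b) gives $o_N(1)$ for all $k_N=o(N)$, and a bound of $1/2$ for $k_N=\iota N$ with $\iota$ small and $N$ large. This answers their Open Problem~2.

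\subsection{Related work}

\subsubsection{Hardness for stable and online algorithms}

Lower bounds against stable algorithms usually rest on an overlap gap property \cite{Gam21}. They apply to low-degree polynomials because these are stable \cite{GJW24}, and in many problems they can be improved to give success probability $o_N(1)$ \cite{HS25}.

For isolated perceptron solutions, the only earlier proof we know is that of \cite{GHLS26}. We take from it the first idea of our argument: a stable algorithm that succeeds provides a ball, computed from a correlated instance, which contains exactly one solution. To bound the probability of this event, \cite{GHLS26} shows that isolated solutions have small margin and deduces that nearby points are fragile under noise. It then selects a good instance by Jensen's inequality, splits the ball into two balanced parts, and applies Pitt's correlation inequality. Here these five steps are replaced by Lemmas~\ref{lem:rows} and~\ref{lem:one}.

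Li and Schoenbach \cite{LS26} prove an $o_N(1)$ bound for the different class of online algorithms. They also bound the probability of a uniqueness event, using exchangeability of columns, a high-dimensional Berry--Esseen theorem and Nazarov's inequality.

\subsubsection{Influences and threshold windows}

Both of our lemmas adapt familiar arguments. Lemma~\ref{lem:rows} is a routine comparison between the spectra of two noise operators; see \cite[Chapters~8 and~11]{OD14}. The Cauchy--Schwarz step in Lemma~\ref{lem:one} is the one used to bound the total influence of a monotone function of $n$ bits by $\sqrt n$; see \cite[Chapter~2]{OD14}. That lemma is also close in spirit to Wilson's proof \cite{Wil02} that harmless ``bystander'' clauses force the threshold window of random $k$-SAT to contain $\Omega(\sqrt n)$ clauses. Studying the effect of one added constraint is a standard technique for the perceptron \cite{Tal11,Xu21,NS23}.

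\subsection{Technical overview}

Gaussian noise leaves every row almost determined by its old value, which is why margins enter the argument of \cite{GHLS26}. We instead replace $K$ randomly chosen rows outright, where $K$ is of order $\eta_NM$. In mean square, this moves the output no more than the Gaussian noise does. So the output lies near a point $\bx$ that does not depend on those $K$ rows. For the algorithm to succeed, $K$ fresh rows must then cut a fixed set of points near $\bx$ down to exactly one.

To see that this is unlikely, add one more row. An ordinary row removes a lone survivor with constant probability. A row biased in the direction of $\bx$ almost never removes a given survivor. If lone survivors were common, the biased row would therefore noticeably raise the chance that some point survives. But the order of the rows is irrelevant, and one biased row hidden among $K\to\infty$ ordinary rows cannot be detected.

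\subsection{Organization}

Lemma~\ref{lem:rows} is proved in Section~\ref{sec:prelim} and Lemma~\ref{lem:one} in Section~\ref{sec:one}. Section~\ref{sec:main} combines them to prove Theorem~\ref{thm:main}. The rest of Section~\ref{sec:proofs} proves the two further results, and Section~\ref{sec:discussion} lists open problems.

\subsection{Notations}

We write $\gamma$ for the standard Gaussian measure on $\R^N$ and $\Phi$ for the distribution function of $\cN(0,1)$. We set $\beta:=\bbP[\cN(0,1)\notin\cU]$. This is the probability that a fixed point of $\Sigma_N$ violates a row drawn from $\gamma$; for the ABP, $\beta=\Phi(\kappa)>0$. The Hamming distance between $\bsig,\btau\in\Sigma_N$ equals $\|\bsig-\btau\|_2^2/4$.

\subsection{Preliminaries: from Gaussian noise to row resampling}\label{sec:prelim}

Let $r:=\sqrt{1-\eta_N}$, so that $\eta_N/2\le1-r\le\eta_N$. Independently of $(\bG,\bG')$, choose $R\subseteq[M]$ by including each index independently with probability $1-r$. Define $\wh\bG$ by
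\[
\wh\bg^a:=\bg'^a\quad\text{for }a\in R,\qquad\qquad \wh\bg^a:=\bg^a\quad\text{for }a\notin R.
\]
Both $\wt\bG$ and $\wh\bG$ have the law of $\bG$.

We use the following textbook fact \cite[Section~11.2]{OD14}. The Hermite polynomials $h_n$, $n\in\mathbb Z_{\ge0}^N$, form an orthonormal basis of $L^2(\gamma)$ with $h_0=1$. The degree of $h_n$ is $|n|=\sum_in_i$, and
\begin{equation}\label{eq:hermite}
\E\big[h_n(\bg^a)h_m(\wt\bg^a)\big]=r^{|n|}\,\mathbf 1\{n=m\}.
\end{equation}

\begin{lemma}\label{lem:rows}
For every square-integrable function $f$ of the disorder with values in a Euclidean space,
\[
\E\|f(\bG)-f(\wh\bG)\|_2^2\le\E\|f(\bG)-f(\wt\bG)\|_2^2.
\]
\end{lemma}

\begin{proof}
The row $\wh\bg^a$ equals $\bg^a$ with probability $r$ and is otherwise an independent copy. Hence $\E[h_n(\bg^a)h_m(\wh\bg^a)]$ equals $1$ if $n=m=0$, equals $r$ if $n=m\ne0$, and vanishes if $n\neq m$.

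Expand $f(\bG)=\sum_{\bn}f_{\bn}\prod_{a}h_{n^a}(\bg^a)$ over $\bn=(n^1,\dots,n^M)$. Put $d(\bn):=\sum_a|n^a|$ and $\ell(\bn):=\#\{a:n^a\ne0\}$. Both couplings are independent across rows, so \eqref{eq:hermite} and the previous paragraph give
\begin{align}
\E\|f(\bG)-f(\wt\bG)\|_2^2&=2\sum_{\bn}\big(1-r^{d(\bn)}\big)\|f_{\bn}\|_2^2,\label{eq:spectral}\\
\E\|f(\bG)-f(\wh\bG)\|_2^2&=2\sum_{\bn}\big(1-r^{\ell(\bn)}\big)\|f_{\bn}\|_2^2.\notag
\end{align}
The lemma follows because $\ell(\bn)\le d(\bn)$.
\end{proof}

\section{The probability of a unique solution}\label{sec:one}

In the next lemma, $\nu$ is the law of the biased row from the overview.

\begin{lemma}\label{lem:one}
Fix $T\subseteq\Sigma_N$ and an integer $K\ge0$. Let $Z$ be the number of points of $T$ that satisfy all of $K$ independent rows $\bg^1,\dots,\bg^K\sim\gamma$. Let $\nu$ be a probability measure with density $w\in L^2(\gamma)$ with respect to $\gamma$. Let $\varepsilon\ge0$, and suppose that each $\btau\in T$ violates a row drawn from $\nu$ with probability at most $\varepsilon$. Then
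\[
\beta\,\bbP[Z=1]\le\varepsilon+\frac{\|w\|_{L^2(\gamma)}}{\sqrt{K+1}}.
\]
\end{lemma}

\begin{proof}
Draw one more independent row $\bg^{K+1}\sim\gamma$. Let $F$ be the indicator that some point of $T$ satisfies all $K+1$ rows. Condition on the first $K$ rows. If $Z=0$ then $F=0$, and if $Z=1$ then $F=0$ with conditional probability $\beta$. Therefore
\[
\E F\le\bbP[Z\ge1]-\beta\,\bbP[Z=1].
\]
Weighting by $w(\bg^{K+1})$ changes the law of the last row to $\nu$. If $Z\ge1$, any one of the $Z$ surviving points satisfies such a row with probability at least $1-\varepsilon$. Therefore
\[
\E\big[F\,w(\bg^{K+1})\big]\ge\bbP[Z\ge1]-\varepsilon.
\]
We subtract the first bound from the second and use that $F$ is a symmetric function of the $K+1$ rows:
\[
\beta\,\bbP[Z=1]-\varepsilon\le\E\big[F\cdot(w(\bg^{K+1})-1)\big]
=\E\bigg[F\cdot\frac1{K+1}\sum_{a=1}^{K+1}\big(w(\bg^a)-1\big)\bigg].
\]
The summands are independent and centered, with variance at most $\|w\|_{L^2(\gamma)}^2$. Since $0\le F\le1$, Cauchy--Schwarz bounds the right side by $\|w\|_{L^2(\gamma)}/\sqrt{K+1}$.
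\end{proof}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $k:=\iota N$, and let $p_N$ be the probability that $\cA_N$ locates a $k$-isolated solution. Define
\[
\bx:=\cA_N(\wh\bG),\qquad\Ball:=\big\{\btau\in\Sigma_N:\|\btau-\bx\|_2\le\sqrt k/2\big\}.
\]

\noindent\emph{Step 1: the output is close to $\bx$.}
Apply Lemma~\ref{lem:rows} for each value of the seed. Since $[-1,1]^N$ has diameter $2\sqrt N$, stability gives $\E\|\cA_N(\bG)-\bx\|_2^2\le\rho_N^2+4Nt_N=o(N)$. By Markov's inequality,
\begin{equation}\label{eq:close}
\bbP\big[\|\cA_N(\bG)-\bx\|_2>\sqrt k/6\big]=o_N(1).
\end{equation}

\smallskip
\noindent\emph{Step 2: success leaves exactly one solution in $\Ball$.}
Suppose that $\cA_N$ locates a $k$-isolated solution $\bsig$ and that $\|\cA_N(\bG)-\bx\|_2\le\sqrt k/6$. Then $\bsig\in\Ball$, because $\frac13+\frac16=\frac12$. The Hamming diameter of $\Ball$ is at most $k/4$, so $\Ball$ contains no other solution. With $Z:=|\cS(\bG)\cap\Ball|$, we obtain
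\begin{equation}\label{eq:unique}
p_N\le\bbP[Z=1]+o_N(1).
\end{equation}

\smallskip
\noindent\emph{Step 3: exactly one solution is unlikely.}
Condition on $(R,\wh\bG,\omega)$. This determines $\bx$ and the set
\[
T:=\{\btau\in\Ball:\ \btau\text{ satisfies }\bg^a\text{ for all }a\notin R\}.
\]
The rows $(\bg^a)_{a\in R}$ do not appear in $\wh\bG$, so they remain independent with law $\gamma$. Moreover, $Z$ counts the points of $T$ that satisfy all of them. This is the setting of Lemma~\ref{lem:one}, with $K=|R|$.

Fix $L>0$, and take $\nu:=\cN(\bv,I_N)$ with $\bv:=L\bx/\sqrt N$. Its density is $w(\bg)=\exp(\la\bg,\bv\ra-\|\bv\|_2^2/2)$. Since $\bx\in[-1,1]^N$, we have $\|w\|_{L^2(\gamma)}=e^{\|\bv\|_2^2/2}\le e^{L^2/2}$. Every $\btau\in\Ball$ has
\[
\la\bx,\btau\ra=N-\la\btau-\bx,\btau\ra\ge N-\sqrt{kN}/2\ge N/2.
\]
So for $\bg\sim\nu$, the variable $\la\bg,\btau\ra/\sqrt N$ is Gaussian with variance $1$ and mean at least $L/2$. Thus Lemma~\ref{lem:one} applies with $\varepsilon=\Phi(\kappa-L/2)$. Removing the conditioning,
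\[
\Phi(\kappa)\,\bbP[Z=1]\le\Phi(\kappa-L/2)+e^{L^2/2}\,\E\big[(|R|+1)^{-1/2}\big].
\]
The binomial variable $|R|$ has mean at least $M\eta_N/2\to\infty$, so it tends to infinity in probability and the last expectation tends to $0$. By \eqref{eq:unique}, $\limsup_Np_N\le\Phi(\kappa-L/2)/\Phi(\kappa)$. Letting $L\to\infty$ proves the theorem.
\end{proof}

\subsection{Low-degree polynomials}

\begin{proof}[Proof of Corollary~\ref{cor:ld}]
We rederive the usual stability estimate (compare \cite[Lemma~3.4]{GJW24}). We may assume $D_N\ge1$. Take $\eta_N:=(ND_N)^{-1/2}$, so that $N\eta_N\to\infty$ and $\delta_N:=2CD_N\eta_N\to0$. For each seed, the Hermite expansion of $\cA_N^\circ$ involves only terms with $d(\bn)\le D_N$. Projection to $[-1,1]^N$ does not increase distances, so \eqref{eq:spectral} gives
\[
\E\|\cA_N(\bG)-\cA_N(\wt\bG)\|_2^2\le2(1-r^{D_N})\,CN\le\delta_NN.
\]
By Markov's inequality, $\cA_N$ is $(\delta_N^{1/4}\sqrt N,\delta_N^{1/2})$-stable at noise level $\eta_N$. Now apply Theorem~\ref{thm:main}.
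\end{proof}

\subsection{Extensions to other scales and general perceptrons}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We follow Section~\ref{sec:main} with $k:=k_N$. Step~1 must be adjusted, because $Nt_N$ need not be $o(k)$. Let $\psi(\by):=1-\exp(-\|\by\|_2^2/(2k))$. For $\bxi\sim\cN(0,I_N/k)$ and $\by,\by'\in\R^N$,
\[
\E_{\bxi}\big|e^{i\la\bxi,\by\ra}-e^{i\la\bxi,\by'\ra}\big|^2=2\psi(\by-\by').
\]
Apply Lemma~\ref{lem:rows} to $f(\bG)=e^{i\la\bxi,\cA_N(\bG,\omega)\ra}\in\mathbb C\cong\R^2$, and average over $\bxi$ and $\omega$. This gives
\[
\E\,\psi\big(\cA_N(\bG)-\bx\big)\le\E\,\psi\big(\cA_N(\bG)-\cA_N(\wt\bG)\big)\le\frac{\rho_N^2}{2k}+t_N=o_N(1).
\]
Since $\psi(\by)\ge1-e^{-1/72}$ whenever $\|\by\|_2\ge\sqrt k/6$, Markov's inequality yields \eqref{eq:close}. Step~2 holds for every $k$ and $\cU$. For the ABP, the only property of $k$ used in Step~3 is $k\le N$. This proves (a).

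For (b), we change the measure $\nu$ in Step~3. Choose $b\in\R$ and $s>0$ with $[b-2s,b+2s]\subseteq\cU$, and put $q:=\Phi(b+s)-\Phi(b-s)>0$. If $T$ is empty then $Z=0$. Otherwise fix $\btau_0\in T$, and let $\nu$ be $\gamma$ conditioned on $\la\bg,\btau_0\ra/\sqrt N\in[b-s,b+s]$. Then $w\le1/q$ and $\|w\|_{L^2(\gamma)}=q^{-1/2}$.

A point $\btau\in T$ can violate a row $\bg\sim\nu$ only if $|\la\bg,\btau-\btau_0\ra|>s\sqrt N$. Since $\|\btau-\btau_0\|_2^2\le k$, Chebyshev's inequality shows that this event has $\gamma$-measure at most $k/(s^2N)$. Hence Lemma~\ref{lem:one} applies with $\varepsilon=k/(qs^2N)$, and
\[
\beta\,\bbP[Z=1]\le\frac{k}{qs^2N}+q^{-1/2}\,\E\big[(|R|+1)^{-1/2}\big]=\frac{k}{qs^2N}+o_N(1).
\]
By assumption $\beta>0$. Together with \eqref{eq:unique}, this proves (b) with $C_{\cU}=1/(\beta qs^2)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

It is observed in \cite{GHLS26} that a Poisson approximation for $Z$ would still allow $\bbP[Z=1]$ to be as large as $1/e$. For unstructured sets $T$ this does happen. If $\cU=[0,\infty)$ and $T$ consists of $2^K$ orthogonal vectors, then $Z$ is binomial with parameters $2^K$ and $2^{-K}$. Lemma~\ref{lem:one} gets past this barrier because the points of $\Ball$ share a direction, so that one biased row favors all of them.

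For two-sided constraints, our biased row is violated with a small but non-vanishing probability when $\Ball$ has linear Hamming radius. This is the source of the term $C_{\cU}k_N/N$ in Theorem~\ref{thm:general}.

\begin{problem}
Does Theorem~\ref{thm:main} hold for the SBP, with success probability $o_N(1)$ for each fixed $\iota$?
\end{problem}

The assumption $N\eta_N\to\infty$ serves only to make the number of resampled rows diverge.

\begin{problem}
What is the smallest order of $\eta_N$ for which the conclusion of Theorem~\ref{thm:main} holds?
\end{problem}

\end{document}
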